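# UNDECIDABLE CONVERGENCE OF DERIVATIVE-BASED SUBDIVISION DIRECTION RULES FOR CUBIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interval branch-and-bound algorithm of Csendes and Ratz with the Hansen–Walster rule or the maximum smear rule, in exact arithmetic and with natural interval extensions. Both rules simulate a universal counter machine on a family of cubic polynomials in a fixed number of variables, in which only one coefficient varies. Hence it is undecidable whether the algorithm stops, and its convergence can be slower than any prescribed computable rate. Bisection of the widest side solves the whole family in $O(\log(1/\varepsilon))$ iterations. Whether the boxes shrink to a point is undecidable even with exact ranges. In degree 11, stopping is undecidable for problems with a unique, interior, nondegenerate minimizer. The cubic examples belong to a class of problems minimized at a vertex, and for the quadratic members of this class both questions are decidable.

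**Key words.** global optimization, interval subdivision, maximum smear, undecidability

**AMS subject classifications.** 65K05, 90C30, 03D35

## 1. Introduction

Consider the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $f$ is a polynomial with rational coefficients and $X$ is a box in the nonnegative orthant of $\mathbb R^n$. Denote the minimum by $f^*$. For an interval $J$, let $w(J)$ be its width and $|J|$ the largest absolute value of its points. The width of a box is that of its widest side.

If $f=\sum_\nu c_\nu x^\nu$ is written as a sum of distinct monomials, its *natural interval extension* on a box $Y=[l,r]\subseteq X$ is

$$F(Y)=\sum_\nu c_\nu[l^\nu,r^\nu],\qquad\text{so that}\qquad w(F(Y))=\sum_\nu|c_\nu|(r^\nu-l^\nu). \tag{2}$$

It encloses the range of $f$, is isotone, and is continuous in $l$ and $r$. We write $F_i'$ for the natural extension of $\partial_if$. Unless stated otherwise, these are our inclusion functions. All arithmetic is exact.

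Csendes and Ratz [3] compared four rules for choosing the side of a box to be bisected. Rules A and D use only the box, and they always converge. Rules B and C also use $F'$, and they were the best in the experiments. For them, Corollary 3.5 of [3] gives an alternative: every direction is chosen infinitely often, or the boxes tend to a box of positive width consisting of minimizers. One would like a test that tells the two cases apart, and an iteration bound in the first case. We show that neither improvement is possible.

* For cubic polynomials in a fixed dimension, the alternative is undecidable, and so is stopping. Convergent runs have no computable iteration bound (Theorem 3.2).
* In degree 11, stopping remains undecidable when the minimizer is unique, interior and nondegenerate (Theorem 3.3).
* Within the class of corner problems (Definition 2.1), degree three is the exact threshold (Theorem 4.3).

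Example 1 shows in addition that the alternative itself can fail for natural extensions.

Further convergence and efficiency studies of these rules are [2, 12]. Smear rules are still in use, and [15] gives a recent survey. That greedy anisotropic bisection may need safeguarding is known in approximation theory [11]. The closest lower bounds we know concern integer programming, where local branching scores can give exponentially suboptimal trees [1]. Those trees are finite and have computable size bounds. We know of no earlier undecidability result for a direction selection rule.

Reduction from counter machines is a standard method. The form we use, with the state stored in counters and updates driven by zero tests, follows Gamarnik [5] and Gamarnik and Katz [6]. The idea that repeatedly serving the most urgent of several clocks can be universal comes from the Waterfall Model [14]. There the interactions between clocks can be chosen freely. Here all merits come from one polynomial, so every interaction acts in both directions, and the degree limits its strength. Our construction is designed to overcome these two restrictions.

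## 2. The algorithm, the rules and corner problems

The model algorithm of [3] keeps a list of boxes. Initially the list contains only $X$, which is the *leading box* $Y$. One iteration is as follows.

**Step 1.** Select a direction, and replace $Y$ by its two halves in that direction.

**Step 2** (cut-off test). Delete a half $V$ if $\min F(V)$ exceeds the least value of $\max F$ found so far. That value is at least $f^*$.

**Step 3** (monotonicity test). Delete a half $V$ if $0\notin F'_j(V)$ for some $j$.

**Step 4.** Let $Y$ be a listed box with least $\min F$. Stop if $w(F(Y))<\varepsilon$.

All our problems have a stationary global minimizer, so the list never becomes empty. The leading box after $s$ iterations is $Y^s$. Each rule selects the smallest index $i$ that maximizes a merit $D(i)$.

* *Rule A:* $D(i)=w(Y_i)$.
* *Rule B* (Hansen and Walster [7]): $D(i)=w(F_i'(Y))\,w(Y_i)$.
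* *Rule C* (Ratz; the maximum smear of [8]): $D(i)=|F_i'(Y)|\,w(Y_i)$.
* *Rule D:* $D(i)=w(Y_i)$ if $0\in Y_i$, and $D(i)=w(Y_i)/\min_{x\in Y_i}|x|$ otherwise.

**DEFINITION 2.1.** *Let $P$ be a polynomial with nonnegative rational coefficients and no constant or linear terms, in which every variable occurs in a quadratic term. Let $c\in\{0,1\}^n$, with $c_i=0$ whenever $x_i$ occurs in a term of degree greater than two. The* corner problem *$(P,c)$ is problem (1) with $f(x)=P(x-c)$ and $X=c+[0,1]^n$.*

The vertex $c$ is a stationary global minimizer, and $f^*=0$. If $c=0$, then $F$ and $F'$ are exact ranges. For a vector $w$ of widths, put $Y(w)=c+\prod_i[0,w_i]$.

**LEMMA 2.2.** *In a corner problem, a subbox of $X$ passes the monotonicity test if and only if it contains $c$. The list always consists of one box $Y(w)$. On this box Rules A and D coincide, and Rules B and C both have the merits*

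$$D_i(w)=w_i\,\partial_iP(w). \tag{3}$$

*This remains true if $F$, but not $F'$, is replaced by any other inclusion function.*

*Proof.* Only the constant term of $\partial_if$ can have a negative coefficient. Hence
$$F_i'([l,r])=[\partial_iP(l-c),\ \partial_iP(r-c)].$$
For $l=c$ this interval is $[0,\partial_iP(w)]$, so the test is passed and (3) holds. If $l_k>c_k$, choose a term $x_kx_j$ of $P$, where $j=k$ is allowed. Then $\min F_j'>0$. A box containing $c$ is never cut off. Finally, $\min Y_i(w)\in\{0,1\}$, so Rules A and D agree. □

Adapting a term of [3], we call the run with $\varepsilon=0$ on a corner problem *balanced* if it selects every direction infinitely often. Equivalently, $w(Y^s)\to0$.

## 3. Undecidability for Rules B and C

### 3.1. The machine

Fix an effective enumeration $M_0,M_1,\dots$ of Turing machines that start on a blank tape and may emit *signals*. A halted machine idles silently. Counter machines simulate Turing machines step by step [10]. Thus there is one counter machine which, started with $m$ in its first counter, emits the same number of signals as $M_m$, none of them earlier than $M_m$ does.

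By inserting idle steps, we arrange that signals occur only in odd steps, numbered from zero, and that these signalling steps change no counter. We then replace the finite control by one additional counter per state, equal to 1 for the current state and 0 for the others.

The configuration before step $p$ is now a vector $C(p)\in\mathbb N^d$. We have $C_1(0)=m$, and the other initial values do not depend on $m$. Let $T_k(p)=1$ if $C_k(p)=0$, and $T_k(p)=0$ otherwise. There are fixed maps $\Delta:\{0,1\}^d\to\{-1,0,1\}^d$ and $\sigma:\{0,1\}^d\to\{0,1\}$ such that

$$C(p+1)=C(p)+\Delta(T(p)),$$

and step $p$ signals exactly when $\sigma(T(p))=1$.

Let $e(p)$ be the number of signals before step $p$. Then

$$e(p)\le p/2,\qquad\text{and}\qquad e(p)\to\infty\ \text{ implies }\ p-C_k(p)\to\infty\ \text{ for all }k. \tag{4}$$

Choose Boolean functions $\gamma_k,\gamma_k'$ of $T$ with

$$\gamma_k+\gamma'_k=1+\Delta_k\quad(1\le k\le d),\qquad \gamma_0=1-\sigma,\qquad\gamma_0'=1.$$

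Fix a circuit of two-input NAND gates, with inputs $T_1,\dots,T_d$, that computes these functions at distinct gates $g_k,g_k'$ $(0\le k\le d)$. We may assume that these $2d+2$ gates feed no other gate.

### 3.2. The polynomial

The variables come in pairs $(a_j,b_j)$, $j=1,\dots,N$, so that $n=2N$. The pairs are numbered in the following order.

1. One pair for each circuit input, and then one for each gate other than $g_0',\dots,g_d'$. Every gate comes after its inputs.
2. For $k=0,\dots,d$, a *counter pair* $(\alpha_k,\beta_k)$, followed immediately by its *copy* $(\alpha_k',\beta_k')$.
3. One pair for each of $g_0',\dots,g_d'$.
4. A last pair $(z,u)$.

The pairs in groups 1 and 3 are called *bits*, and we identify them with the nodes of the circuit. Put $A_k=a_{g_k}+a_{g_k'}$ and $B_k=b_{g_k}+b_{g_k'}$. Let $Q_0$ be the sum of the terms

$$\begin{aligned}
I_k&=\tfrac1{16}\big(2^{-C_k(0)}\alpha_ka_k^2+\tfrac12b_k^3\big) &&\text{for each input }k=1,\dots,d,\\
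G_j&=a_j^2(a_i+a_{i'})+b_j^2(b_i+b_{i'})+\tfrac13a_j^3 &&\text{for each gate $j$ with inputs }i,i',\\
K_k&=\alpha_k\beta_k'(A_k+2B_k)+\alpha_k'\beta_k(2A_k+B_k) &&\text{for }k=0,\dots,d,\\
Z&=\tfrac1{16}\big(z\alpha_0^2+\tfrac16u^2\big).
\end{aligned}$$

Let $q_0$ be the sum of the coefficients of $Q_0$ when every factor $2^{-C_k(0)}$ is replaced by 1. Set

$$Q=Q_0+2q_0\sum_{j\text{ a bit}}(a_j^3+b_j^3),$$

and define $q$ from $Q$ in the same way. Note that $q\ge q_0\ge1$. Finally, let

$$P_m=\sum_{j=1}^N\lambda_ja_jb_j+\delta Q,\qquad \lambda_j=2-\frac{j-1}N,\qquad\delta=\frac1{12Nq}. \tag{5}$$

Only the coefficient of $\alpha_1a_1^2$ depends on $m$. The variable $u$ occurs only in quadratic terms. Thus $(P_m,c)$ is a corner problem both for $c=0$ and for $c$ equal to the unit vector in direction $u$.

The term $\lambda_ja_jb_j$ contributes equally to the merits of $a_j$ and $b_j$. These terms will make the rule visit the pairs cyclically, while $Q$ decides which member of a pair is halved.

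### 3.3. The simulation

From now on, the name of a variable also denotes the current width in its direction. All widths start at 1.

We first describe a *schedule* of bisections. In round $t=0,1,\dots$, it halves one member of each pair, in the order $j=1,\dots,N$. Rounds $2p$ and $2p+1$ correspond to step $p$ of the machine, and the circuit is evaluated at $T(p)$.

* For a bit $j$, round $2p$ halves $a_j$ if node $j$ has value 1, and $b_j$ otherwise. Round $2p+1$ halves the other member.
* For a counter pair, round $2p$ halves $\alpha_k$ if $\gamma_k=1$, and $\beta_k$ otherwise. Round $2p+1$ does the same with $\gamma_k'$. The copy repeats each choice.
* For the last pair, each of the two rounds halves $z$ if $z>2^{-\lceil2e(p+1)/3\rceil}$, and $u$ otherwise.

Put $h=2^{-p}$. By induction on $p$, at the start of round $2p$ every bit equals $(h,h)$, every counter pair equals its copy, every pair has product $h^2$, and

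$$2^{-C_k(0)}\alpha_k=2^{-C_k(p)}h\quad(k\ge1),\qquad \alpha_0=2^{e(p)}h^2,\qquad z=2^{-\lceil2e(p)/3\rceil}. \tag{6}$$

By (4), both $\alpha_0^2$ and $u^2$ are at most $h^3$. Widths never increase, so inspection of each monomial gives

$$Q_0\le q_0h^3,\qquad Q\le qh^3\qquad\text{throughout rounds $2p$ and $2p+1$.} \tag{7}$$

**LEMMA 3.1.** *At every point of round $t$ of the schedule, the merit (3) of the variable to be halved next is at most $3\cdot2^{-t}$, and it exceeds every other merit by at least $\delta4^{-t}/192$. Consequently Rules B and C follow the schedule on both corner problems $(P_m,c)$. Their run is balanced if and only if $M_m$ signals infinitely often.*

*Proof.* Let it be the turn of pair $j$ in round $t\in\{2p,2p+1\}$. The product $a_ib_i$ equals $2^{-t}$ for $i\ge j$ and $2^{-t-1}$ for $i<j$. The first sum in (5) therefore contributes $\lambda_j2^{-t}$ to both merits of pair $j$. It contributes at most $(\lambda_j-1/N)2^{-t}$ to every other merit, since $\lambda_i/2\le1\le\lambda_j-1/N$.

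By (7), the contribution of $\delta Q$ to any merit lies between 0 and
$$3\delta qh^3=\frac{h^3}{4N}\le\frac{2^{-t}}{2N}.$$
This proves the upper bound. It also shows that both members of pair $j$ lead all other variables by at least $2^{-t}/(2N)$, which is more than is required.

The two merits of pair $j$ differ by $\delta\Phi$, where

$$\Phi=a_j\frac{\partial Q}{\partial a_j}-b_j\frac{\partial Q}{\partial b_j}.$$

We must show that $|\Phi|\ge4^{-t}/192$, with $\Phi>0$ exactly when the schedule halves $a_j$. Note that $h^3\ge4^{-t}$ and $2^{-t}\ge h^2/2$.

**1. A bit in round $2p$.** Here $a_j=b_j=h$, so the term $a_j^3+b_j^3$ contributes nothing to $\Phi$. A gate $l$ that reads $j$ comes later in the round. It still has $a_l=b_l=h$, so $G_l$ contributes nothing. If $j$ is $g_k$ or $g_k'$, then $K_k$ contributes $h(\alpha_k'\beta_k-\alpha_k\beta_k')$. This vanishes because the counter pair equals its copy at this moment. Only the bit's own term remains.

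If $j$ is the input $k$, the counter pairs have not yet moved in this round. By (6),
$$\Phi=\tfrac1{16}h^3\big(2^{1-C_k(p)}-\tfrac32\big).$$
This equals $h^3/32$ if $C_k(p)=0$, and it is at most $-h^3/32$ otherwise.

If $j$ is a gate, then
$$\Phi=2h^2\big((a_i-b_i)+(a_{i'}-b_{i'})\big)+h^3.$$
Its inputs have already been treated. Each difference is $-h/2$ for value 1 and $h/2$ for value 0. Thus $\Phi=-h^3$ if both inputs have value 1, and $\Phi\ge h^3$ otherwise. This is the NAND function.

**2. A bit in round $2p+1$.** Now $\{a_j,b_j\}=\{h,h/2\}$. The term $2q_0(a_j^3+b_j^3)$ contributes $\frac{21}4q_0h^3$ in favour of the wider member. By (7), the contribution of $Q_0$ has absolute value at most $3q_0h^3$. The wider member therefore wins, with $|\Phi|\ge h^3$.

**3. A counter pair.** The pair equals its copy, so $K_k$ contributes $2^{-t}(B_k-A_k)$. In round $2p$, the bit $g_k$ has unequal members and $g_k'$ still has equal ones. In round $2p+1$, the members of $g_k$ are equal again and those of $g'_k$ are still unequal. Hence $B_k-A_k=\pm h/2$, with the plus sign exactly when $\gamma_k=1$, respectively $\gamma_k'=1$.

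This contribution has absolute value at least $h^3/4$. The only other one comes from $I_k$ if $k\ge1$, or from $Z$ if $k=0$, and it lies in $[0,h^3/8]$. So $\Phi$ has the right sign and $|\Phi|\ge h^3/8$.

**4. A copy.** Its variables occur in $Q$ only through $K_k$, so
$$\Phi=\alpha_k'\beta_k(2A_k+B_k)-\alpha_k\beta_k'(A_k+2B_k).$$
This equals $\frac32\,2^{-t}A_k$ if $\alpha_k$ has just been halved, and $-\frac32\,2^{-t}B_k$ if $\beta_k$ has. Since $A_k,B_k\ge h$, we have $|\Phi|\ge3h^3/4$.

**5. The last pair.** Write $e=e(p+1)$ and $z=2^{-\ell}$. Then $u=2^{\ell-t}$ and $\alpha_0=2^{e-t-1}$, whence
$$\Phi=\tfrac1{16}\big(z\alpha_0^2-\tfrac13u^2\big)=\tfrac1{16}u^2\big(2^{2e-3\ell-2}-\tfrac13\big).$$
This is positive exactly when $3\ell<2e$, that is, when $\ell<\lceil2e/3\rceil$. Every power of two differs from $1/3$ by at least $1/12$. Hence $|\Phi|\ge4^{-t}/192$.

By Lemma 2.2 and induction on the iterations, both rules follow the schedule. If there are finitely many signals, $z$ is eventually constant. If there are infinitely many, (4) and (6) show that all widths tend to zero. In particular $\beta_0=2^{-e(p)}\to0$, and $\beta_k=2^{C_k(p)-C_k(0)-p}\to0$ for $k\ge1$. □

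### 3.4. Consequences

From now on let $c$ be the unit vector in direction $u$, and let $f_m(x)=P_m(x-c)$ on $X=c+[0,1]^n$. We use two classical facts [13]. The halting problem is $\Sigma^0_1$-complete. Deciding whether a machine enumerates an infinite set, and hence whether $M_m$ signals infinitely often, is $\Pi^0_2$-complete.

**THEOREM 3.2.** *Apply the model algorithm, with natural extensions and exact arithmetic, to the cubic polynomials $f_m$. Let $\varepsilon\in(0,1]$ be rational.*

*(a) With Rule A or D, it stops within $n\lceil\log_2((n+7)/\varepsilon)\rceil$ iterations for every $m$.*

*With Rule B or C, the following hold.*

*(b) The set of $m$ for which it stops is $\Sigma_1^0$-complete. No computable function of $m$ bounds the number of iterations, even over those $m$ whose run is balanced.*

*(c) The set of $m$ whose run is balanced is $\Pi_2^0$-complete. The same is true for $P_m$ on $[0,1]^n$, where $F$ and $F'$ are exact ranges.*

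*(d) For every computable $\varphi:\mathbb N\to\mathbb N$ there is an $m$ whose run is balanced, but for which the tolerance $2^{-k}$ requires more than $\varphi(k)$ iterations, for every $k\ge0$.*

*Proof.* Put $\rho=\delta/96$. The shift affects only the terms $\lambda_Nzu+\rho u^2$, which become
$$\lambda_Nx_{n-1}x_n-\lambda_Nx_{n-1}+\rho x_n^2-2\rho x_n+\rho.$$
Formula (2) then gives

$$F(Y(w))=[-E,\ P_m(w)+E],\qquad E=\lambda_Nz+2\rho u. \tag{8}$$

In particular $w(F(Y(w)))>2z$.

(a) After $nk$ iterations all widths equal $2^{-k}$. Then $P_m(w)\le(n+1)2^{-k}$ and $2E\le5\cdot2^{-k}$, so the claim follows from (8).

(b) The run can be computed in rational arithmetic, so the set belongs to $\Sigma^0_1$. Given a Turing machine $M$, compute an $m$ such that $M_m$ simulates $M$ silently and, if $M$ halts, signals forever afterwards. If $M$ does not halt, then $z=1$ throughout, and the algorithm does not stop. If $M$ halts, the run is balanced and the algorithm stops. This proves completeness. A computable iteration bound for the balanced runs would decide whether $M$ halts.

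(c) This is the last assertion of Lemma 3.1.

(d) Take a machine $M_m$ that signals infinitely often and emits its $(k+1)$st signal only after more than $\varphi(k)$ steps. Stopping at tolerance $2^{-k}$ requires $z<2^{-k-1}$. By the schedule, this cannot happen before that signal has been simulated. □

The minimizers of $f_m$ lie on the boundary and are not isolated. The next theorem shows that undecidability does not depend on this. Let $x^\circ$ be the centre of $X$, add a variable $y\in[0,2]$, and put

$$\hat f_m(x,y)=(1-y^4)^2\big(f_m(x)+\mu y^2+\tfrac12\big)+y^4\|x-x^\circ\|_2^2. \tag{9}$$

**THEOREM 3.3.** *There is an integer $\mu>0$ with the following properties. Each $\hat f_m$ has degree 11 and a unique global minimizer on $X\times[0,2]$, which is interior and has a positive definite Hessian. With natural extensions, exact arithmetic and Rule B or C, it is undecidable from $m$ whether the model algorithm stops, for every fixed $\varepsilon\in(0,\frac12]$.*

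*Proof.* Since $f_m\ge0$, the function (9) is nonnegative and vanishes only at $(x^\circ,1)$. Its Hessian there is diagonal, with entries $2$ and $32(f_m(x^\circ)+\mu+\frac12)$. Denote the natural extensions by $\hat F$ and $\hat F'$.

**1. The simulation persists.** The vertex $(c,0)$ is stationary. Define the *corner sequence* by applying the rule and always keeping the half that contains this vertex. Its boxes have the form $Y(w)\times[0,v]$.

For $i\le n$, the polynomial $\partial_i\hat f_m-\partial_if_m$ is divisible by $y^4$. It does not involve $\mu$, and its coefficients are bounded in $m$. On a corner box, $\hat F_i'$ is therefore $[0,\partial_iP_m(w)]$ plus an interval that contains 0 and has width at most $Lv^4$. Here $L$ is independent of $m$ and $\mu$. For both rules, the merit of direction $i$ lies in
$$[D_i(w),\ D_i(w)+Lv^4].$$
The derivative in $y$ is $2\mu y$ plus terms divisible by $y^3$. So the merit of $y$ is at least $2\mu v^2$, and it tends to zero with $v$. As $D_i(w)>0$, the rule selects $x$-directions infinitely often.

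Fix $\mu\ge4L$ with $\mu^2>1728L/\delta$. Suppose that $w$ is a state in round $t$ of the schedule and that an $x$-direction is selected. By Lemma 3.1 and $v\le2$,
$$2\mu v^2\le3\cdot2^{-t}+Lv^4\le3\cdot2^{-t}+\mu v^2.$$
Hence $Lv^4\le9L4^{-t}/\mu^2<\delta4^{-t}/192$. This is less than the margin in Lemma 3.1. By induction, the $x$-directions of the corner sequence follow the schedule.

**2. No signals.** Every corner box then has $z=1$. By (8) and isotonicity, it satisfies $\min\hat F\le\frac12-\lambda_N<-\frac12$. Such a box survives both tests, so the list always contains one. Every leading box therefore has $\min\hat F<-\frac12$ and $\max\hat F\ge0$. The algorithm does not stop.

**3. Infinitely many signals.** Suppose that the algorithm does not stop. By König's lemma there is an infinite sequence of leading boxes, starting with the initial box, each a half of its predecessor. Let $Y^*$ be their intersection. By continuity, $0\in\hat F_i'(Y^*)$ for all $i$.

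Some direction is selected infinitely often in this sequence. Its merit tends to zero and is maximal whenever it is selected. Thus all merits vanish at $Y^*$. By (2), whenever $w(Y_i^*)>0$, every monomial of $\partial_i\hat f_m$ is constant on $Y^*$.

The monomial $y$ occurs in $\partial_y\hat f_m$, so the last side of $Y^*$ is a point $y^*$. The coefficient of $y^4x_i^2$ in (9) is $1$ or $1-2\rho$, so $y^4x_i$ occurs in $\partial_i\hat f_m$. If $y^*>0$, it follows that $Y^*$ is a point.

If $y^*=0$, then for $i\le n$ the interval $\hat F_i'(Y^*)$ equals $F_i'$ evaluated on the $x$-part of $Y^*$. By Lemma 2.2, $Y^*$ contains $(c,0)$. Our sequence is then the corner sequence, and $Y^*$ is a point by part 1 and Lemma 3.1.

In both cases $w(\hat F)\to0$ along the sequence, a contradiction. The reduction in Theorem 3.2(b) completes the proof. □

A failure of the kind used in part 2 already occurs in two variables.

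**EXAMPLE 1.** Let $f=3x_1x_2-3x_1^2x_2+3x_1^2-2x_1^3$ on $[0,1]^2$. Since $f=3x_1(1-x_1)x_2+x_1^2(3-2x_1)$, the minimum 0 is attained exactly where $x_1=0$. The origin is stationary. On $[1-v,1]\times[0,1]$, with $0<v\le1$,

$$F_1'\supseteq[-6,3],\qquad F_2'=[-3v,\ 6v-3v^2],\qquad\min F=-2-6v+3v^2<-2.$$

Such a box survives both tests, and Rules B and C both select direction 1. The boxes split off have the form $[1-2v,1-v]\times[0,1]$, and there $\min F=-2+3v^2+2v^3>-2$. They never become leading.

The leading boxes thus converge to $\{1\}\times[0,1]$, on which $f=1$. Neither case of [3, Corollary 3.5] holds. The argument there shows that $f$ is constant on the limit box, but a further hypothesis is needed to identify this constant with $f^*$.

## 4. Decidability for quadratic corner problems

Let $P$ be quadratic. Its Hessian $H$ is nonnegative and has no zero row, and
$$D_i(w)=w_i\sum_jH_{ij}w_j.$$
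We let the rule act on all of $W=(2^{\mathbb Z})^n$, and we call the resulting sequences of width vectors *orbits*.

Write $(\tau,i)\succ(\tau',j)$ if $\tau>\tau'$, or if $\tau=\tau'$ and $i<j$. The *key* of $w$ is the largest of the pairs $(D_i(w),i)$, and its second entry is the selected direction. Along an orbit the keys decrease. Their first entries are positive and tend to zero, because some direction is selected infinitely often.

**LEMMA 4.1.** *The set $S$ of directions selected only finitely often is the same for all orbits in $W$.*

*Proof.* Given $w,w'\in W$, choose a power of two $\Lambda$ with $\Lambda^{-1}\le w_i'/w_i\le\Lambda$ for all $i$. Repeatedly advance the orbit with the larger key, or both if the keys are equal. Each orbit is advanced infinitely often. It suffices to show that the bounds on the ratios persist.

If both orbits move, they halve the same coordinate. Suppose that only $w$ moves, in direction $i$. A bound can fail only if $w_i'=\Lambda w_i$ before the move. But then
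$$D_i(w')\ge\Lambda w_i\sum_jH_{ij}\Lambda^{-1}w_j=D_i(w),$$
so the key of $w$ was not the larger one. The remaining case is symmetric. □

For $R\subseteq\{1,\dots,n\}$ and $\omega\in(2^{\mathbb Z})^R$, call $(R,\omega)$ a *trap* if the rule selects a direction outside $R$ at every $w\in W$ with $w_R=\omega$.

**LEMMA 4.2.** *Every trap $(R,\omega)$ has $R\subseteq S$. If $\omega$ lists the final widths of the directions in $S$ along some orbit, then $(S,\omega)$ is a trap.*

*Proof.* An orbit that starts in a trap never selects a direction in $R$. The first claim thus follows from Lemma 4.1.

For the second, suppose that some $w'\in W$ with $w'_S=\omega$ has key $(\tau,i)$ with $i\in S$. Delete an initial part of the given orbit, so that all its remaining states satisfy $w_S=\omega$ and $w\le w'$. Choose a power of two $\theta$ so small that the first remaining state is at least $\theta w'$ and has key $\succ(\theta\tau,i)$. Let $w$ be the first remaining state with key $\preceq(\theta\tau,i)$.

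We claim that $w\ge\theta w'$. Otherwise some direction $j$ was selected at an earlier state $\tilde w$ with $\tilde w_j=\theta w_j'$. Since $\tilde w\le w'$, the key of that state satisfies
$$(D_j(\tilde w),j)\preceq(\theta D_j(w'),j)\preceq(\theta\tau,i).$$
This contradicts the choice of $w$.

Now $w_i=w_i'$ and $w\ge\theta w'$ give $D_i(w)\ge\theta\tau$. The key of $w$ therefore equals $(\theta\tau,i)$, and direction $i$ is selected. But its width was already final. □

**THEOREM 4.3.** *Given a quadratic corner problem of any dimension, one can compute the limit of the leading boxes under Rule B or C. In particular, it is decidable whether the run is balanced, and whether the algorithm with natural extensions stops for a given rational $\varepsilon>0$.*

*Proof.* The first-order theory of the ordered real field with a predicate for $2^{\mathbb Z}$ is decidable, by a theorem of van den Dries [4]. For each $R$, the property that $(R,\omega)$ is a trap is a formula in $\omega$ in this language. We can thus decide which sets $R$ carry a trap. By Lemma 4.2, the largest of them is $S$.

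Next, follow the orbit of $(1,\dots,1)$ until $(S,w_S)$ is a trap. This happens by Lemma 4.2, and $w_S$ never changes afterwards. All other widths tend to zero, so the limit box $Y^*$ is known.

The run is balanced exactly when $S=\emptyset$. The numbers $w(F(Y^s))$ decrease to the rational number $w(F(Y^*))$, so the algorithm stops exactly when $w(F(Y^*))<\varepsilon$. □

**EXAMPLE 2.** Quadratic problems can fail to stop. Take $P=x_1^2+x_1x_2$ and $c=(1,0)$. Then $D_1-D_2=2w_1^2>0$, so $Y^*=\{1\}\times[0,1]$ and $F(Y^*)=[-1,1]$. The algorithm stops for no $\varepsilon\le2$.

## 5. Summary and conclusions

The convergence theory of Rules B and C cannot be made effective in the generality of [3]. On cubic corner problems in one fixed dimension there is no test for balancedness, no test for stopping, and no computable rate of convergence, although Rules A and D need only logarithmically many iterations. On quadratic corner problems both tests exist.

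The results on stopping depend on overestimation by $F$, and a standard volume argument shows how to avoid them. Suppose that
$$w(F(Y))\le\sum_i|F_i'(Y)|\,w(Y_i),$$
as is the case after intersecting $F$ with the mean value form [9]. Every bisected box other than $X$ has $w(F(Y))\ge\varepsilon$ and $0\in F_i'(Y)$ for all $i$. The merits of Rules B and C then agree up to a factor of two, so the selected side has length at least $\varepsilon/(2n\max_i|F_i'(X)|)$. The algorithm therefore stops after $O(\varepsilon^{-n})$ iterations.

By Lemma 2.2, however, no improvement of $F$ affects Theorem 3.2(c). To guarantee that the boxes shrink to points, the direction rule itself must be safeguarded.

These are worst-case statements in exact arithmetic, and they do not conflict with the good experimental record of the two rules. We have not tried to minimize the dimension. We also leave open whether stopping is decidable for quadratic problems that are not corner problems.
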